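# Sample Complexity of Sub-network Laplace Approximations: Lower Bounds and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A sub-network Laplace approximation keeps $k$ of the $p$ parameters of a neural network and chooses them from $N$ observed gradients. Raha, Khare and Patra score this choice by its idealized predictive variance (IPV) and obtain guarantees when $N\gg k^3\log p$. We determine how far that requirement can be lowered. Under their sub-Gaussian assumption, with no condition on the curvature matrix, order $k+\log p$ gradients are necessary and sufficient to attain the best IPV up to a fixed small relative error. This is fewer than the $k\log(p/k)$ needed to estimate all the candidate curvature blocks. The proof rests on a comparison of sub-Gaussian and Wishart sample covariances that allows arbitrary dependence between coordinates. For Gaussian gradients we find two exact thresholds. The largest fraction of the best IPV that can be guaranteed is asymptotically $\min(1,N/k)$. When $N\gg k$, the IPV starts to describe the predictive variance at new inputs, uniformly over sub-networks, at $N=2k\log(p/k)/\log k$.

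## 1 Introduction

The Laplace approximation equips a trained neural network with a Gaussian posterior whose precision is the curvature of the loss [14]. That matrix is too large to invert in modern networks. Sub-network methods therefore retain a principal submatrix of size $k$ [3].

Raha, Khare and Patra [17] proposed the *idealized predictive variance* (IPV) as a criterion for choosing the submatrix. They showed that it grows with the sub-network, and that their Gradient-Laplace rule maximizes it for a structured class of curvature matrices. Both their selection guarantees and their justification of the IPV assume $N\gg k^3\log p$. Their experiments lie far outside this range: one has $N=2{,}000$, $k$ up to $10{,}000$, and $p>10^6$. This raises the question of how many gradients are actually needed.

Work on related selection problems, such as [5, 12], treats the matrix as known. For an estimated matrix the standard tool is restricted isometry, which controls all $k\times k$ blocks once $N\gtrsim k\log(ep/k)$ and fails below that order [7, Chapters 9–10]. The closest result beyond this barrier is due to Magen and Zouzias [15]. They show that a Gaussian projection to dimension $O(k/\varepsilon+\varepsilon^{-2}\log p)$ preserves the volumes of all $k$-subsets of $p$ points, up to a factor $1+\varepsilon$ per dimension.

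Gradients have dependent coordinates, and [17] assumes only that they are sub-Gaussian. Hanson–Wright inequalities need more, such as independence or convex concentration [18, 1]. In fact, no union bound over sub-networks can pass the barrier under this assumption. A sub-Gaussian gradient may vanish with probability $1/2$, in which case the estimate for each sub-network fails with probability at least $2^{-N}$.

We pass the barrier by separating the error of the sample covariance into two parts. One is dominated by a Wishart error. The other is small in operator norm after $O(\log p)$ samples. This gives a law of large numbers, with relative error, for all sub-networks and all diagonal priors at once (Theorem 1). Two lower bounds then show that the sample complexity of selection is of order $k+\log p$ (Theorem 2). For Gaussian gradients we show that $(1+o(1))k$ samples suffice, and that no smaller multiple of $k$ does (Theorem 3). Interpreting the IPV as a predictive variance at new inputs is more demanding, and we locate that threshold too (Theorem 4).

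Section 2 fixes the model, Section 3 describes the selection rules, and Section 4 states the results. Proofs are in the appendix.

## 2 Setup

### 2.1 Three predictive variances

Let $\bar g(\mathbf x)\in\mathbb R^p$ be the gradient of the network output at a fixed parameter value. We observe it at $N$ independent inputs. Write $\Lambda=\mathbb E\,\bar g\bar g^T$, let $V\succ0$ be the diagonal prior precision, and let $\sigma_0^2$ be the noise variance. Replacing the fixed parameter by the MAP estimate is a separate step in [17], which we do not revisit. All our examples are realized by the linear model $f_\theta(\mathbf x)=\theta^T\mathbf x$, where that step is vacuous.

Set
$$y_n=\frac{\sqrt N}{\sigma_0}V^{-1/2}\bar g(\mathbf x_n),\qquad G=\mathbb E\,y_ny_n^T,\qquad \widehat G=\frac1N\sum_{n=1}^Ny_ny_n^T .$$
The Gauss–Newton precision is then $\Omega=V^{1/2}(I+\widehat G)V^{1/2}$. For $S\subseteq[p]$, write $G_S$ for the principal submatrix and define
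$$F(S)=\operatorname{tr}G_S(I+G_S)^{-1},\quad \widehat F(S)=\operatorname{tr}\widehat G_S(I+\widehat G_S)^{-1},\quad F^{\rm new}(S)=\operatorname{tr}G_S(I+\widehat G_S)^{-1}.$$
After multiplication by $\sigma_0^2/N$, the first is $IPV(S)$. The other two become the averages of the predictive variance $\bar g_S^T\Omega_S^{-1}\bar g_S$ over the observed inputs and over a new input, respectively.

Our only standing assumption is Assumption (A4) of [17], written so as to allow singular $\Lambda$.

**Assumption (SG).** For a fixed $\kappa\ge2$ and every $w$ with $w^T\Lambda w=1$, we have $\mathbb E\exp\big((w^T\bar g)^2/\kappa^2\big)\le2$.

Centered Gaussian gradients satisfy (SG). Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\kappa$.

### 2.2 Selection regret

A selection rule maps the observed gradients to a set $\widehat S$ of size $k$, possibly using randomization. Its *regret* is
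$$1-\frac{F(\widehat S)}{\mathrm{OPT}},\qquad \mathrm{OPT}=\max_{|S|=k}F(S)\le k .$$
In the terminology of [17], this is the excess discrepancy of $\widehat S$ divided by the best IPV. Let $\mathcal R(N,k,p)$ be the minimax expected regret over all laws satisfying (SG) with $\Lambda\ne0$. Let $\mathcal R_{\rm Gauss}$ be the same quantity over centered Gaussian laws.

## 3 Proposed Methods

**Plug-in Rule.** Choose a set of size $k$ that maximizes $\widehat F$.

**Corrected Rule.** The statistic $\widehat F$ is biased downward when $F(S)$ is comparable to $N$. Let $Y$ be the matrix with rows $y_n^T$, and let $Y_S$ consist of its columns in $S$. Put $H_S=Y_SY_S^T$ and
$$\mu_S=\inf\{\mu>0:\operatorname{tr}(H_S+\mu I_N)^{-1}\le1\},\qquad \widetilde F(S)=N-\mu_S\in[0,N].$$
Choose a set of size $k$ that maximizes $\widetilde F$. For a single matrix this is a known Marchenko–Pastur correction of the ridge parameter [4, 13]. What we need is its validity for all $2^p$ subsets at once, with no bound on their condition numbers.

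**Computational Complexity.** Either statistic can be evaluated from the eigenvalues of $\widehat G_S$, which cost $O(Nk^2+k^3)$ operations. Our results concern sample size, and we do not claim that the maximization is efficient. Because the estimates below are uniform, they also transfer any approximation guarantee for the empirical objective to the IPV.

## 4 Theoretical Results and Guarantees

The first result controls every sub-network, however it was chosen.

**Theorem 1.** *Assume (SG). Let $\delta\in(0,1)$ and suppose $s=\sqrt{8\log(20p/\delta)/N}\le1$. With probability at least $1-\delta$, simultaneously for all $S\subseteq[p]$ and all diagonal $V\succ0$,*
$$\Big(1-Cs-C\frac{F(S)}N\Big)F(S)\ \le\ \widehat F(S)\ \le\ (1+Cs)F(S).$$

The proof is in Appendix A.2. The size of $S$ does not appear. In particular, $O(\varepsilon^{-2}\log p)$ gradients prevent any search over sub-networks and priors from overstating the IPV by more than a factor $1+\varepsilon$. Some dependence on $F(S)/N$ is necessary on the left, since $\widehat F\le N$.

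The main tool is the following comparison, proved in Appendix A.1.

**Proposition 1.** *Let $\xi_1,\dots,\xi_N\in\mathbb R^r$ be i.i.d., satisfy (SG), and have second moment matrix $I$. Let $W=N^{-1}\sum_n\zeta_n\zeta_n^T$, with $\zeta_n$ independent standard Gaussian vectors. On a suitable probability space,*
$$\frac1N\sum_n\xi_n\xi_n^T-I=b^2(\Delta_1-\Delta_2),$$
*where $b\ge1$ depends only on $\kappa$, and*

1. *$\mathbb E\Psi(\Delta_1)\le\mathbb E\Psi(W-I)$ for every nonnegative convex function $\Psi$;*
2. *$P(\|\Delta_2\|\ge x)\le2re^{-Nx^2/8}$ for every $x>0$.*

The proof starts from van Handel's convex-order form of Talagrand's comparison theorem [10]. It uses a coupling with log-concave conditional laws, an idea we take from the work of Hua, Song and Tudose on Talagrand's convexity conjecture [11].

We now turn to selection (proof in Appendix A.3).

**Theorem 2.** *For $p\ge2k$ and $N\ge1$,*
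$$\max\Big\{c\min\Big(1,\sqrt{\tfrac{\log(p/k)}N}\Big),\ 1-\frac Nk-\frac kp\Big\}\le\mathcal R_{\rm Gauss}\le\mathcal R\le C\Big(\sqrt{\frac{\log p}N}+\frac kN\Big).$$
*The plug-in rule achieves the upper bound.*

Thus, for every sufficiently small fixed $\varepsilon$, regret $\varepsilon$ requires and is achieved by $\Theta(k+\log p)$ gradients. If also $p\ge k^2$ and $N\ge\max(\log p,\,k^2/\log p)$, the minimax regret has the exact order $\sqrt{(\log p)/N}$. The first lower bound uses a diagonal, well-conditioned $G$, which belongs to the structured class of [17, Theorem 2]. In this range, that structure therefore gives no improvement in the statistical rate.

For Gaussian gradients the constant in front of $k$ can be identified (proof in Appendix A.4).

**Theorem 3.** *Let the gradients be centered Gaussian, with $N\to\infty$ and $\log p=o(N)$.*

*(a) Uniformly in $G$,*
$$\max_{S:\,F(S)>0}\left|\frac{\widetilde F(S)}{\min\{F(S),N\}}-1\right|\to0\quad\text{in probability.}$$

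*(b) If also $N/k\to\gamma\in(0,\infty)$ and $p/k\to\infty$, then $\mathcal R_{\rm Gauss}\to\max(0,1-\gamma)$. The corrected rule attains this limit.*

*(c) In the regime of (b), the worst-case expected regret of the plug-in rule stays bounded away from zero, for every $\gamma$.*

One gradient per retained parameter is therefore enough to select almost optimally from $e^{o(k)}$ parameters.

The last result concerns the other use of $N\gg k^3\log p$ in [17], namely the replacement of $F^{\rm new}$ by $F$. Since $F(S)\le k$, we measure the error on the scale $k$ (proof in Appendix A.5).

**Theorem 4.** *Let the gradients be centered Gaussian, with $k\to\infty$, $N/k\to\infty$ and $p\ge2k$. Fix $\eta\in(0,1)$ and put*
$$N_*=\frac{2k\log(p/k)}{\log k}.$$

*(a) If $N\ge(1+\eta)N_*$, then $\max_{|S|=k}|F^{\rm new}(S)-F(S)|/k\to0$ in probability, uniformly in $G$.*

*(b) If $N\le(1-\eta)N_*$, $\Lambda=V=I$ and $\sigma_0=1$, then $\max_{|S|=k}F^{\rm new}(S)/k\to\infty$ in probability.*

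When $p$ is polynomial in $k$, the condition $N\gg k$ alone suffices. For larger $p$, selection can be almost optimal while some sub-networks have a predictive variance arbitrarily many times their IPV. A threshold of the same form, obtained by a related second-moment argument, occurs in sparse regression [8].

Two gaps remain. Theorem 2 does not give the exact rate of the regret for $k\ll N\ll k^2/\log p$. Under (SG) alone, restricted isometry gives the conclusion of Theorem 4(a) when $N\gg k\log(ep/k)$, and we do not know whether the factor $\log k$ can be saved there.

## References

[1] R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.*, 2015.

[2] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[3] E. Daxberger, E. Nalisnick, J. Allingham, J. Antorán and J. M. Hernández-Lobato. Bayesian deep learning via subnetwork inference. *ICML*, 2021.

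[4] M. Dereziński, B. Bartan, M. Pilanci and M. Mahoney. Debiasing distributed second order optimization with surrogate sketching and scaled regularization. *NeurIPS*, 2020.

[5] M. Dereziński, F. Liang and M. Mahoney. Bayesian experimental design using regularized determinantal point processes. arXiv:1906.04133.

[6] M. Dereziński and M. Mahoney. Determinantal point processes in randomized numerical linear algebra. *Notices AMS*, 2021.

[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] D. Gamarnik and I. Zadik. Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, 2022.

[9] N. Halko, P.-G. Martinsson and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

[10] R. van Handel. On the subgaussian comparison theorem. arXiv preprint, 2025.

[11] D. M. Hua, A. Song and S. Tudose. On Talagrand's convexity conjecture. arXiv preprint, 2026.

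[12] I. Ipsen and A. Saibaba. Revisiting column subset selection through the lens of submodularity. arXiv:2607.13823.

[13] A. Jacot, B. Şimşek, F. Spadaro, C. Hongler and F. Gabriel. Kernel alignment risk estimator: risk prediction from training data. *NeurIPS*, 2020.

[14] D. MacKay. A practical Bayesian framework for backpropagation networks. *Neural Computation*, 1992.

[15] A. Magen and A. Zouzias. Near optimal dimensionality reductions that preserve volumes. *APPROX–RANDOM*, 2008.

[16] M. Mutný, M. Dereziński and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[17] S. Raha, K. Khare and R. K. Patra. Optimality of sub-network Laplace approximations: new results and methods. arXiv:2605.09075.

[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

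## Appendix A. Proofs of the Theoretical Results

### A.1 Proof of Proposition 1

We use three known results. Throughout, $\zeta$ is standard Gaussian in $\mathbb R^r$.

- **Convex comparison [10].** There is a universal $C_0\ge1$ with the following property. If $X$ is centered and $P(|w^TX|>x)\le2e^{-x^2/2}$ for all unit $w$ and all $x\geq 0$, then $\mathbb E\phi(X)\le\mathbb E\phi(C_0\zeta)$ for every convex $\phi$.
- **Brascamp–Lieb [2].** If $q$ is log-concave, the density proportional to $q(z)e^{-\|z\|^2/2}$ has covariance at most $I$.
- **Matrix Hoeffding [19, Theorem 1.3].** The average of $N$ independent centered symmetric $r\times r$ matrices of norm at most one has norm at least $x$ with probability at most $2re^{-Nx^2/8}$.

Multiplying $\xi$ by an independent sign does not change $\xi\xi^T$, so we may assume that $\xi$ is centered. With $b=C_0\kappa$, we then have $\mathbb E\phi(\xi/b)\le\mathbb E\phi(\zeta)$ for all convex $\phi$. From this inequality we construct a coupling of $\xi$, $\zeta$ and a random matrix $B$ such that
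$$0\preceq B\preceq I,\qquad \mathbb E[\zeta\zeta^T\mid\xi,B]=b^{-2}\xi\xi^T+B. \tag{1}$$

Suppose first that $\xi/b$ takes finitely many distinct values $z_j$, with probabilities $\pi_j>0$. For $\alpha_j\in\mathbb R$ and $\beta_j\in\mathbb R^r$, define
$$J(\alpha,\beta)=\mathbb E\log\sum_je^{\alpha_j+\beta_j^T\zeta}-\sum_j\pi_j(\alpha_j+\beta_j^Tz_j).$$
Taking $\phi(z)=\max_j(\alpha_j+\beta_j^Tz)$ gives $J\ge\mathbb E\phi(\zeta)-\mathbb E\phi(\xi/b)\ge0$. At a minimizer of $J+\rho\|(\alpha,\beta)\|^2$, the gradient of $J$ has norm at most $2\sqrt{\rho J(0)}$. Letting $\rho\downarrow0$, we obtain a sequence of functions
$$q_j(z)=\frac{e^{\alpha_j+\beta_j^Tz}}{\sum_ie^{\alpha_i+\beta_i^Tz}}\qquad\text{with}\qquad \mathbb Eq_j(\zeta)\to\pi_j,\quad\mathbb E\,\zeta q_j(\zeta)\to\pi_jz_j.$$
Each $q_j$ is log-concave, so the Gaussian law reweighted by $q_j$ has covariance at most $I$.

Pass to weak limits in $L^2$ of the Gaussian measure along a subsequence. The limits are nonnegative and sum to one, and their integrals against polynomials are the limits of the corresponding integrals. Given $\zeta$, draw $j$ with the limiting probability $q_j(\zeta)$ and set $\xi=bz_j$. Then $\xi$ has the required law, $\mathbb E[\zeta\mid j]=z_j$, and $B=\operatorname{Cov}(\zeta\mid j)\preceq I$. This proves (1) in the finite case.

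For general $\xi$, take its conditional expectations on finite $\sigma$-fields increasing to $\sigma(\xi)$. They converge to $\xi$ and satisfy the same convex comparison, by Jensen's inequality. The resulting triples are tight and have bounded fourth moments. Hence the identity
$$\mathbb E\big[(\zeta\zeta^T-b^{-2}\xi\xi^T-B)\chi(\xi,B)\big]=0,$$
for bounded continuous $\chi$, passes to a subsequential limit in law. This is (1).

Take $N$ independent copies of the triple, and set
$$\Delta_1=\mathbb E[W-I\mid(\xi_n,B_n)_{n\le N}],\qquad\Delta_2=\frac1N\sum_n(B_n-\mathbb EB).$$
Taking expectations in (1) gives $I=b^2(I-\mathbb EB)$, and the decomposition follows. Property 1 is conditional Jensen, and property 2 is matrix Hoeffding. $\square$

### A.2 Proof of Theorem 1

Let $r=\operatorname{rank}\Lambda\le p$. Whitening the gradients gives $y_n=U^T\xi_n$, where the $\xi_n$ are as in Proposition 1 and $U$ has columns $u_1,\dots,u_p\in\mathbb R^r$. Put $\Delta=N^{-1}\sum_n\xi_n\xi_n^T-I\succeq-I$. Then
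$$G=U^TU,\qquad \widehat G=U^T(I+\Delta)U.$$
Let $P_T$ be the orthogonal projection onto $\operatorname{span}\{u_j:j\in T\}$. Changing $V$ only rescales the $u_j$, so it changes neither $P_T$ nor $\Delta$.

Let $h(x)=x^2/2$ for $|x|\le1$, and $h(x)=|x|-1/2$ otherwise. This function is even and convex, and $h(ax)\le a^2h(x)$ for $a\ge1$.

**Lemma 1.** *With probability at least $1-\delta$, for all $T,T'\subseteq[p]$,*
$$\big|\operatorname{tr}\big((P_T-P_{T'})^2\Delta\big)\big|\le Cs(|T|+|T'|), \tag{2}$$
$$\operatorname{tr}h(P_T\Delta P_T)\le C\big(|T|^2/N+s^2|T|\big). \tag{3}$$

*Proof.* By Proposition 1 and the convexity of $A\mapsto\operatorname{tr}h(A)$, it suffices to prove both bounds for $\Delta_1$ and $\Delta_2$ separately. Put $L=\log(20p/\delta)=Ns^2/8$. The matrix $A=(P_T-P_{T'})^2$ satisfies $0\preceq A\preceq I$ and has rank at most $m=|T|+|T'|$.

We have $\|\Delta_2\|\le s$ except with probability $\delta/10$. This gives both bounds for $\Delta_2$.

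For $|\theta|\le1/4$, the chi-square moment generating function gives
$$\mathbb Ee^{\theta N\operatorname{tr}(A\Delta_1)}\le\mathbb Ee^{\theta N\operatorname{tr}(A(W-I))}\le e^{2\theta^2Nm}.$$
Choosing $\theta=\pm s/4$ yields $P(|\operatorname{tr}(A\Delta_1)|>sm)\le2e^{-Lm}$. There are at most $(2p)^m$ pairs with a given $m\ge1$. The total failure probability is therefore less than $\delta/4$.

Next, let $t=|T|\ge1$. Let $w_1,\dots,w_d$, with $d\le t$, be the eigenvalues of the compression of $W$ to the range of $P_T$. The variable
$$X=\Big(\sum_i(\sqrt{w_i}-1)^2\Big)^{1/2}$$
is an $N^{-1/2}$-Lipschitz function of an $N\times d$ standard Gaussian matrix. Also $\mathbb EX^2\le\mathbb E\sum_i(w_i-1)^2=d(d+1)/N$. Gaussian concentration gives $\mathbb E\exp(N(X-\mathbb EX)_+^2/4)\le2$, and hence
$$\mathbb Ee^{NX^2/8}\le2e^{t^2/2}. \tag{4}$$
Since $h(w-1)\le5(\sqrt w-1)^2$ for $w\ge0$, Proposition 1 gives
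$$\mathbb E\exp\big(N\operatorname{tr}h(P_T\Delta_1P_T)/40\big)\le2e^{t^2/2}.$$
Thus $\operatorname{tr}h(P_T\Delta_1P_T)\le40(t^2/2+Lt)/N$ except with probability $2e^{-Lt}$. Summing over the at most $p^t$ sets of each size costs less than $\delta/4$. $\square$

To pass from projections to arbitrary sub-networks we use determinantal sampling. The next identities are standard [6, 16], and we include their short proof. Fix $S$, and put $M=\sum_{j\in S}u_ju_j^T$ and $K=M(I+M)^{-1}$, so that $\operatorname{tr}K=F(S)$.

**Lemma 2.** *Draw $T\subseteq S$ with probability $\det G_T/\det(I+G_S)$. For every symmetric $A$,*
$$\mathbb E_T\det(I+P_TAP_T)=\det(I+KA). \tag{5}$$
*Moreover $\mathbb E_TP_T=K$, and $|T|$ is distributed as a sum of independent Bernoulli variables with total mean $F(S)$.*

*Proof.* We have $\det(U_T^T(I+A)U_T)=\det G_T\,\det(I+P_TAP_T)$. Summing these principal minors over $T\subseteq S$ gives
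$$\det(I+M(I+A))=\det(I+M)\det(I+KA),$$
which proves (5). Comparing first-order terms in $A$ gives $\mathbb E_TP_T=K$. The sampled vectors are almost surely linearly independent, so $A=(z-1)I$ gives $\mathbb E_Tz^{|T|}=\det(I+(z-1)K)$. $\square$

We now work on the event of Lemma 1. The rest of the argument is deterministic. Let $D=K^{1/2}\Delta K^{1/2}$, so that $I+D\succeq I-K\succ0$. The nonzero eigenvalues of $\widehat G_S$ are those of $M^{1/2}(I+\Delta)M^{1/2}$, and
$$I+M^{1/2}(I+\Delta)M^{1/2}=(I-K)^{-1/2}(I+D)(I-K)^{-1/2}. \tag{6}$$
It follows that
$$\widehat F(S)-F(S)=\operatorname{tr}\big((K-K^2)\Delta\big)-Q,\qquad Q=\operatorname{tr}\big((I-K)D^2(I+D)^{-1}\big)\ge0. \tag{7}$$

For independent draws $T,T'$ as in Lemma 2,
$$K-K^2=\tfrac12\mathbb E_{T,T'}(P_T-P_{T'})^2.$$
By (2), the linear term in (7) has absolute value at most $CsF(S)$. This proves the upper bound of the theorem.

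It remains to bound $Q$. If $e$ is a unit eigenvector of $D$ with eigenvalue $\lambda$, then $\lambda>-1$ and $e^T(I-K)e\le\min(1,1+\lambda)$. Therefore
$$Q\le\sum_\lambda\frac{\lambda^2}{\max(1,1+\lambda)}\le2\operatorname{tr}h(D).$$
Let $\omega(x)=x/2-\log(1+x/2)$. On $[-1,\infty)$, the functions $\omega$ and $h$ are within universal constant factors of each other. Lemma 2 and Jensen's inequality give
$$\operatorname{tr}\omega(D)=\tfrac12\operatorname{tr}(K\Delta)-\log\det\big(I+\tfrac12K\Delta\big)\le\mathbb E_T\operatorname{tr}\omega(P_T\Delta P_T).$$
Using (3) and $\mathbb E_T|T|^2\le F(S)^2+F(S)$, we obtain
$$Q\le C\Big(\frac{F(S)^2+F(S)}N+s^2F(S)\Big).$$
Since $1/N\le s^2\le s$, the lower bound follows from (7). $\square$

### A.3 Proof of Theorem 2

**Upper bound.** Apply the upper estimate of Theorem 1 to the plug-in choice, and the lower estimate to an optimal set. With probability at least $1-\delta$, the regret is at most $C(s+k/N)$. This also holds when $s>1$, because regret never exceeds one. Integrating over $\delta$ gives the bound in expectation.

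**First lower bound.** Let $m=\lfloor p/k\rfloor\ge2$, and fix $k$ disjoint blocks of $m$ coordinates. Form $O$ by choosing one coordinate uniformly and independently from each block. Let $\Pi_O$ be the coordinate projection onto $O$, and take Gaussian gradients with
$$G=I+\rho\Pi_O,\qquad\rho=\min\Big\{1,\sqrt{\tfrac{\log m}{10N}}\Big\}.$$
The regret of a set $S$ of size $k$ is
$$\Big(1-\frac{|S\cap O|}k\Big)\frac{\rho}{2(1+\rho)}.$$

Compare the joint law of $(O,Y)$ with the law under which $G=I$ regardless of $O$. Their Kullback–Leibler divergence is $kN(\rho-\log(1+\rho))/2\le kN\rho^2/4$. Under the second law, given $\widehat S$, the overlap $|\widehat S\cap O|$ is a sum of independent Bernoulli variables with total mean at most $k/m$. So $\mathbb Em^{|\widehat S\cap O|}\le e^{k(1-1/m)}$ under that law.

The Donsker–Varadhan inequality now gives, under the first law,
$$\frac{\mathbb E|\widehat S\cap O|}k\le\frac{N\rho^2/4+1-1/m}{\log m}\le\frac1{40}+\frac1{2\log2}<\frac34.$$
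The expected regret, averaged over $O$, is at least $\rho/16$.

**Second lower bound.** Let $O$ be a uniform $k$-subset of $[p]$, and let $\Gamma$ be an independent $N\times p$ standard Gaussian matrix. For $a,\tau>0$, take Gaussian gradients with
$$G=\tau^2\Gamma^T\Gamma+a\Pi_O.$$
Then $\mathrm{OPT}\ge ka/(1+a)$, while $F(S)\le\operatorname{rank}G_S\le N+|S\cap O|$ for every $S$.

The data can be written as $Y=\tau Z\Gamma+\sqrt a\,Z'\Pi_O$, where $Z$ and $Z'$ are independent standard Gaussian matrices and $Z$ is $N\times N$. Given $Z$ and $O$, the columns of $Y/\tau$ are independent centered Gaussians with covariances
$$ZZ^T+a\tau^{-2}\mathbf 1\{j\in O\}I_N.$$
The matrix $Z$ is almost surely invertible. By dominated convergence, as $\tau\to\infty$, the law of $(O,Y/\tau)$ converges in total variation to a law with independent components.

Hence $\mathbb E|\widehat S\cap O|\le k^2/p+o(1)$ for every rule. Averaging over $\Gamma$ and $O$,
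$$\mathbb E\frac{F(\widehat S)}{\mathrm{OPT}}\le\Big(1+\frac1a\Big)\Big(\frac Nk+\frac kp+o(1)\Big).$$
Let $\tau\to\infty$ and then $a\to\infty$. $\square$

### A.4 Proof of Theorem 3

Here $I+\Delta$ is a Wishart matrix, which we denote by $W$. For $a>0$, let
$$f_S(a)=\operatorname{tr}aG_S(I+aG_S)^{-1},$$
and define $\widehat f_S(a)$ in the same way from $\widehat G_S$. The next lemma makes the Marchenko–Pastur equation uniform over subsets. Its first step follows the volume argument of [15].

**Lemma 3.** *Fix $\eta\in(0,1)$. With probability tending to one, for all $S$ and $a$ such that $\varphi=f_S(a)\le(1-\eta)N$,*
$$\widehat f_S\Big(\frac a{1-\varphi/N}\Big)=\varphi+o(N),\quad\text{equivalently}\quad\operatorname{tr}\big(aH_S+(N-\varphi)I_N\big)^{-1}=1+o(1). \tag{8}$$
*The probability bound and the errors are uniform in $G$, $S$ and $a$.*

*Proof.* Fix $\epsilon\in(0,1)$. Suppose the vectors indexed by $T$ are linearly independent, with $t=|T|$, and let $W_T$ be the compression of $W$ to their span. If $t>N$, then $\det W_T=0$. Otherwise, Bartlett's decomposition shows that $\det W_T$ is distributed as $\prod_{i=0}^{t-1}(\chi^2_{N-i}/N)$, with independent factors.

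Put $d_i=\max(N-i,\lceil\eta N/2\rceil)$. We claim that, with probability tending to one, for all such $T$ with $t\le N$,
$$\log\det W_T-\sum_{i<t}\log\frac{d_i}N\ \begin{cases}\le\epsilon N&\text{always},\\ \ge-\epsilon N&\text{if }t\le(1-\eta/2)N.\end{cases} \tag{9}$$
The digamma bounds $\log x-1/x\le\psi(x)\le\log x$ imply
$$\log\mathbb E(\chi_d^2/d)^q\le C(q^2+|q|)/d\qquad(|q|\le d/4).$$
Now $\chi^2_{d_i}$ stochastically dominates $\chi^2_{N-i}$, and the two coincide in the second case of (9). Chernoff's bound, with $|q|$ a small multiple of $N$, gives failure probability at most $2e^{-c(\epsilon,\eta)N^2}$ for each $T$. There are at most $(p+1)^N=e^{o(N^2)}$ sets, which proves the claim.

Assume (9), and fix $S$ and $a$. Put $\theta=1-\varphi/N\ge\eta$. Draw $T$ as in Lemma 2, with $aG$ in place of $G$. Expansion in principal minors gives
$$\Phi(u):=\log\frac{\det(I+e^ua\widehat G_S/\theta)}{\det(I+aG_S)}=\log\mathbb E_T\big[e^{ut}\theta^{-t}\det W_T\big].$$
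This function is convex, and $\Phi'(0)=\widehat f_S(a/\theta)$.

Let $\ell(t)=\sum_{i<t}\log\big(d_i/(N-\varphi)\big)$ for $0\le t\le N$, and let $\ell^*$ be its maximum. For large $N$, the summands are nonnegative when $i\le\varphi$ and nonpositive when $i\ge\varphi$. They are bounded in absolute value by $\log(2/\eta)$.

By Chebyshev's inequality, $|t-\varphi|\le\sqrt{2N}$ with probability at least $1/2$. Such $t$ satisfy $\ell(t)\ge\ell^*-O_\eta(\sqrt N)$ and, for large $N$, $t\le(1-\eta/2)N$. Thus (9) and $\mathbb E_Te^{ut}\le\exp(\varphi(e^u-1))$ give
$$\Phi(0)\ge\ell^*-2\epsilon N,\qquad\Phi(u)\le\ell^*+\epsilon N+\varphi(e^u-1).$$
By convexity, $u\Phi'(0)\le\varphi u+Nu^2+3\epsilon N$ for $|u|\le1$. Taking $u=\pm\sqrt\epsilon$ yields $|\Phi'(0)-\varphi|\le4\sqrt\epsilon\,N$. Since $\epsilon$ is arbitrary, the first form of (8) follows. The second follows from
$$\widehat f_S(a/\theta)=N-(N-\varphi)\operatorname{tr}\big(aH_S+(N-\varphi)I_N\big)^{-1}.\qquad\square$$

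**Part (a).** Fix $\eta\in(0,1/4)$ and write $F=F(S)$. We first show that, on the event of Lemma 3 and for large $N$,
$$|\widetilde F(S)-\min(F,N)|\le2\eta N. \tag{10}$$

The upper estimate is immediate if $F>(1-2\eta)N$. Otherwise take $a=1+\eta$, for which $\varphi\le aF\le(1-\eta)N$. By (8),
$$\operatorname{tr}\Big(H_S+\frac{N-\varphi}aI_N\Big)^{-1}=a+o(1)>1.$$
Hence $\mu_S\ge(N-\varphi)/a\ge N-F-\eta N$.

For the lower estimate, take the largest $a\le1-\eta$ with $f_S(a)\le(1-\eta)N$. Then $\varphi\ge(1-\eta)\min(F,N)$. For $\mu=(N-\varphi)/(1-\eta)$,
$$H_S+\mu I_N\succeq\frac{aH_S+(N-\varphi)I_N}{1-\eta}.$$
By (8), the inverse of the left side has trace less than one. Thus $\mu_S\le\mu\le N+2\eta N-\min(F,N)$, which proves (10).

Since $\eta$ is arbitrary, $\widetilde F(S)=\min(F,N)+o(N)$ uniformly. For any fixed $\epsilon>0$, this proves (a) over the sets with $F\ge\epsilon N$.

For the remaining sets, $\mu_S\ge(1-\epsilon-o(1))N>0$. The trace in the definition of $\mu_S$ then equals one, so $\widetilde F(S)=\operatorname{tr}H_S(H_S+\mu_SI_N)^{-1}$. Comparing with $\widehat F(S)=\operatorname{tr}H_S(H_S+NI_N)^{-1}$ gives
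$$\widehat F(S)\le\widetilde F(S)\le\frac N{\mu_S}\widehat F(S).$$
Theorem 1 with $\delta=1/N$ gives $\widetilde F(S)/F=1+O(\epsilon)+o(1)$ for these sets. Let $\epsilon\downarrow0$.

**Part (b).** By (a), with probability tending to one the corrected rule satisfies
$$F(\widehat S)\ge(1-o(1))\min(\mathrm{OPT},N)\ge(1-o(1))\min(1,N/k)\,\mathrm{OPT}.$$
The second lower bound of Theorem 2 shows that no rule guarantees more.

**Part (c).** Take $k$ even; parity affects only $O(1)$ terms. Let $y$ consist of the following independent groups: $k/2$ pairs of identical coordinates of variance one, and $k/2$ single coordinates of variance $\alpha<1$. All other coordinates are zero. Let $S^*$ be the set of the $k$ paired coordinates.

The first member of a pair, its second member, and a single coordinate contribute to $f_S(a)$, respectively,
$$\frac a{1+a},\qquad\frac a{(1+a)(1+2a)},\qquad\frac{a\alpha}{1+a\alpha}.$$
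When $\alpha=1/5$, the last two are equal at $a=1$, and the middle one is strictly larger for $0<a<1$.

For $|S|=k$, let $a_S$ solve $f_S(a)=N(1-a)$. The function $f_S$ is increasing and $k$-Lipschitz, so $a_S\ge N/(N+k)$. Lemma 3 gives $\widehat F(S)=N(1-a_S)+o(N)$, uniformly in $S$.

The number $a^*=a_{S^*}$ does not depend on $\alpha$ and has a limit in $(0,1)$. Fix $\alpha>1/5$ so close to $1/5$ that the middle contribution still exceeds the last at this limit. If $S$ omits $j$ paired coordinates, then $f_S(a^*)\le f_{S^*}(a^*)-c_\gamma j$ for some $c_\gamma>0$. Consequently $a_S-a^*\ge c_\gamma j/(N+k)$.

With probability tending to one, the plug-in rule therefore omits only $o(k)$ paired coordinates, and $F(\widehat S)=k/3+o(k)$. However,
$$\frac{\mathrm{OPT}}k\ge\frac14+\frac{\alpha}{2(1+\alpha)}>\frac13.\qquad\square$$

### A.5 Proof of Theorem 4

**Part (a).** By appending independent Gaussian coordinates to $\xi$, assume $r\ge k$. For each $S$ of size $k$, fix a $k$-dimensional subspace containing the $u_j$ with $j\in S$. Let $w_1,\dots,w_k$ be the eigenvalues of the compression of $W$ to this subspace.

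Identity (6) gives $F^{\rm new}(S)=\operatorname{tr}K(I+D)^{-1}$. The matrix $K^{1/2}$ is a contraction supported on the subspace. By Courant–Fischer, the ordered positive eigenvalues of $D$ are bounded by the corresponding positive values of $w_i-1$. The same holds, in absolute value, for the negative ones. Hence
$$|F^{\rm new}(S)-F(S)|\le\sum_i|w_i^{-1}-1|. \tag{11}$$

Fix $\beta$ with $(1+\eta)^{-1}<\beta<1$. Each of the following statements fails with probability at most $\exp\big(-(\beta-o(1))\frac N2\log k\big)$.

1. We have $\min_iw_i\ge k^{-\beta}$. This follows from the Gaussian bound [9, Proposition A.3]
$$P\big(\min_i\sqrt{w_i}\le x\big)\le\Big(\frac{eNx}{N-k+1}\Big)^{N-k+1}.$$
2. We have $\sum_i(\sqrt{w_i}-1)^2\le4k^2/N+8\log k$. This follows from (4).
3. At most $16\log k$ of the $w_i$ are below $1/4$. Indeed, $\big(\sum_i(3/4-\sqrt{w_i})_+^2\big)^{1/2}$ is $N^{-1/2}$-Lipschitz. Its median is eventually zero, because $N/k\to\infty$ implies $\min_iw_i\to1$ in probability. By Gaussian concentration, its square exceeds $\log k$ with probability at most $e^{-(N/2)\log k}$.

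Since
$$\log\binom pk\le k\log\frac{ep}k\le\Big(\frac1{1+\eta}+o(1)\Big)\frac N2\log k,$$
all three statements hold for every $S$ with probability tending to one. For $w\ge1/4$ we have $|w^{-1}-1|\le6|\sqrt w-1|$. By Cauchy–Schwarz, the right side of (11) is at most
$$16k^\beta\log k+6\sqrt{k\,(4k^2/N+8\log k)}=o(k).$$

**Part (b).** Put $m=\lfloor p/k\rfloor$. The hypotheses imply
$$\frac{\log m}{\log k}\to\infty,\qquad\frac N2\log k\le(1-\eta+o(1))\,k\log m. \tag{12}$$
The unnormalized gradients form an $N\times p$ standard Gaussian matrix. Fix $k$ disjoint blocks of $m$ columns, and consider the $m^k$ sets $S$ containing one column from each block. Let $z_S$ be the sum of the chosen columns divided by $\sqrt k$. It is standard Gaussian in $\mathbb R^N$.

Put $\nu=k^{-1-\eta}$, and let $X$ count the sets with $\|z_S\|^2\le\nu N$. This ball contains the cube $[-\sqrt\nu,\sqrt\nu]^N$, so its probability $q$ is at least $(c\nu)^{N/2}$. By (12),
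$$\log\mathbb EX=\log(m^kq)\ge(\eta^2-o(1))\,k\log m\to\infty.$$

Two disjoint sets give independent vectors. If two sets share $j$ columns, with $1\le j<k$, their vectors have correlation $\rho=j/k$. On the product of the two balls, the ratio of the joint density to the product density is
$$(1-\rho^2)^{-N/2}\exp\Big(\frac{2\rho z^Tz'-\rho^2(\|z\|^2+\|z'\|^2)}{2(1-\rho^2)}\Big)\le(1-\rho)^{-N/2}e^{\rho\nu N}.$$
Convexity gives $-\log(1-j/k)\le j\log k/(k-1)$. By (12), the ratio is therefore at most $m^{(1-\eta/2)j}$ for large $k$. The fraction of pairs sharing $j$ columns is at most $(k/m)^j$. Thus
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+\sum_{j\ge1}(km^{-\eta/2})^j+\frac1{\mathbb EX}\to1,$$
and $X>0$ with probability tending to one.

For a set counted by $X$, the all-ones vector shows that $\widehat G_S/N$ has an eigenvalue at most $\nu$. Since $G=NI$,
$$\frac{F^{\rm new}(S)}k\ge\frac1{k(\nu+1/N)}=\frac1{k^{-\eta}+k/N}\to\infty.\qquad\square$$
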